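# John's Sphericity Test under Arbitrary Signals: A Finite-Sample Law with the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Grozavescu and Girolami detect basis misspecification in repeated inverse problems by applying John's sphericity test to $\nu+1$ residuals of dimension $p$. They derive the law of the statistic for independent Gaussian residuals with a bounded spectrum, in the limit where $p/\nu$ converges. We give a finite-sample law in which only the noise is Gaussian. The omitted signals may be non-Gaussian, dependent and of any rank or size, and they need have no moments. Given the signals, the statistic is approximately normal with explicit centre and scale. Under white noise the Kolmogorov error is at most an absolute constant times $1/\nu+1/p+(\nu p)^{-1/3}$, and no normal approximation has a better worst-case order at any $(\nu,p)$. The theorem also covers every noise covariance, and it contains the Gaussian theorem as the case of zero signal. For independent, identically distributed signals we deduce a closed-form power law, in which covariance anisotropy and energy dispersion add. Its fourth-moment condition is sharp. Just beyond that condition the power can tend to zero against a fixed anisotropy.

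## 1 Introduction

A basis-restricted model for a linear inverse problem can be checked by projecting each observation onto the complement of the model's range. This leaves
$$z_i=s_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,N,$$
where $\varepsilon_i$ is Gaussian noise and $s_i$ is the image of the part of the field that the basis omits. The noise scale is unknown, so Grozavescu and Girolami (2026), cited below as GG, use John's scale-free statistic
$$U=p\,\operatorname{tr}(S^2)/(\operatorname{tr}S)^2-1,$$
where $S$ is the sample covariance of the $z_i$.

The main theorem of GG is a central limit theorem for $U$. It requires i.i.d. Gaussian $z_i$, a bounded and convergent spectrum, and $p$ proportional to $N$. It has no error bound. Yet the $s_i$ are the part of the problem for which the analyst has no model. In the topographic data of GG their energies are heavy tailed and correlated across tiles, and the test rejects even after their covariance is made isotropic. GG leave the non-Gaussian theory open.

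We prove three things.

- For all signals and every noise covariance, $U$ satisfies a conditional Berry–Esseen bound with an absolute constant. Under white noise we determine the exact order of the worst-case error (Theorem 1). The theorem of GG follows, with a rate and without its three asymptotic hypotheses (Corollary 5).
- Under white noise, the power against any joint law of the signals is determined, up to that error, by three functionals of the noiseless sample (Corollary 6).
- For i.i.d. signals the power has a closed form under a sharp fourth-moment condition and a Lindeberg condition. No independent-component or elliptical structure is assumed, and $p/N$ is unrestricted (Theorem 7).

The Hermite expansion and the second-order Poincaré inequality that we use are standard. The new step is an inequality showing that the variance of the relevant quartic dominates its curvature uniformly over all signals (Lemma 3). Section 5 compares the results with earlier work, and Table 1 lists their conditions.

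**Table 1.** Status of the results. Throughout, the noise is Gaussian and independent of the signals.

| result | status | further conditions |
|---|---|---|
| Theorem 1(a)–(c), law of $U$ | finite-sample bound | none for (a); (b) and (c) give faster rates in special cases |
| Theorem 1(d), optimality | finite-sample bound | white noise |
| Lemma 2, variance | exact | none |
| Corollary 5, Gaussian law | finite-sample bound | i.i.d. Gaussian data |
| Corollary 6, power | finite-sample bound | white noise |
| Theorem 7, closed-form power | asymptotic | white noise; i.i.d. signals; stated moment conditions |

## 2 Setup

Let the $\varepsilon_i$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, independent of $(s_1,\dots,s_N)$. Put
$$\nu=N-1,\qquad n=\nu p,\qquad d=\nu+p+1,\qquad t_k=\operatorname{tr}\Sigma^k,\qquad r=t_2/\|\Sigma\|^2,$$
and assume $\nu,p\ge2$. The stable rank $r$ equals $p$ for white noise.

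We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^k}=(\mathbb E\|X\|^k)^{1/k}$. The variable $Z$ is standard normal, with distribution function $\Phi$ and upper $\alpha$-quantile $z_\alpha$. Kolmogorov distance is $d_K$, and $C$ is an absolute constant that may change between lines.

Let $Q$ be a $\nu\times N$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. The centred signal matrix is $M=Q[s_1,\dots,s_N]^\top$. The centred data are
$$X=Q[z_1,\dots,z_N]^\top=M+\Xi\Sigma^{1/2},$$
where $\Xi$ is a $\nu\times p$ standard Gaussian matrix independent of $M$. With $W=XX^\top$,
$$U=p\operatorname{tr}(W^2)/(\operatorname{tr}W)^2-1 .$$
This reduction uses no property of the signals.

In the rest of this section and in Section 3 we condition on the signals, so $M$ is a fixed matrix. Let $L=M\Sigma^{1/2}$. Then
$$W-\mathbb EW=L\Xi^\top+\Xi L^\top+(\Xi\Sigma\Xi^\top-t_1I),\qquad 
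\mathbb E\|W-\mathbb EW\|_F^2=(\nu+1)(2\|L\|_F^2+\nu t_2).\tag{1}$$
Define
$$\gamma=\mathbb E\operatorname{tr}W=\|M\|_F^2+\nu t_1,\qquad
q=\frac{\mathbb E\operatorname{tr}W^2}{\gamma}=\frac{\|MM^\top+t_1I\|_F^2+(\nu+1)(2\|L\|_F^2+\nu t_2)}{\gamma},$$
$$B=MM^\top+(t_1-q)I_\nu,\qquad K=L^\top L+(\nu+1)\Sigma^2 .$$
Let $\mathcal A$ be the self-adjoint map $\mathcal AD=DK+BD\Sigma+LD^\top L$ on $\nu\times p$ matrices. Put $v=v_1+v_2+v_3+v_4$, where
$$\begin{aligned}
v_1&=16\|BL+(\nu+1)L\Sigma\|_F^2, & v_3&=16\big[(\nu+1)t_2\|L\|_F^2+(\nu+3)\|L\Sigma\|_F^2\big],\\
v_2&=8\|\mathcal A\|_F^2, & v_4&=4\nu\big[(\nu+1)t_2^2+(\nu+3)t_4\big].
\end{aligned}$$
The standardised statistic is
$$Y=\frac{\gamma^2}{p\sqrt v}\Big(U+1-\frac{pq}{\gamma}\Big).$$
These expressions simplify for Gaussian data (Corollary 5) and for white noise (Corollary 6).

## 3 The Law of $U$ under an Arbitrary Signal

**Theorem 1 (John's $U$ for every signal).** [FINITE SAMPLE.] *The following hold for all $\nu,p\ge2$.*

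*(a) For every $M$ and every $\Sigma$,*
$$d_K(Y,Z)\le C(\nu^{-1/2}+r^{-1/2}).$$

*(b) For $M=0$ and every $\Sigma$,*
$$d_K(Y,Z)\le C(\nu^{-1}+r^{-1}).$$

*(c) For every $M$ and every invertible $\Sigma$, with $\chi=\|\Sigma\|\,\|\Sigma^{-1}\|$,*
$$d_K(Y,Z)\le C\chi\big(\nu^{-1}+r^{-1}+(\nu r)^{-1/3}\big).$$

*(d) For $\Sigma=\sigma^2I_p$ the rate in (c) is optimal. There is an absolute $c_0>0$ such that*
$$\sup_M\ \inf_{\mu\in\mathbb R,\ \omega>0}d_K(U,\mu+\omega Z)\ \ge\ c_0\big(\nu^{-1}+p^{-1}+(\nu p)^{-1/3}\big).$$

At proportional dimension the worst-case error under white noise is therefore of order $p^{-2/3}$. The proof of (d), in Appendix A, shows that a signal of rank one attains this order.

We linearise the ratio in $U$ through the centred quartic
$$F(\Xi)=\|W-qI\|_F^2-\mathbb E\|W-qI\|_F^2 .$$

**Lemma 2 (Variance).** [EXACT.] *$\operatorname{Var}F=v$.*

*Proof.* Let $P_k$ be the homogeneous part of degree $k$ of the polynomial $D\mapsto\mathbb EF(\Xi+D)$. The Hermite expansion gives $\operatorname{Var}F=\sum_{k=1}^4\|\nabla^kP_k\|_F^2/k!$. The $k$th term is obtained by contracting two copies of the coefficient array of $P_k$ along each of the $k!$ matchings of their factors, and summing.

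Apply (1) with $M+D\Sigma^{1/2}$ in place of $M$, keeping $q$ fixed. This gives
$$\mathbb EF(\Xi+D)=\|B+LD^\top+DL^\top+D\Sigma D^\top\|_F^2+2(\nu+1)\|L+D\Sigma\|_F^2+\text{const}.$$
Hence $P_1=4\langle BL+(\nu+1)L\Sigma,D\rangle$ and $P_2=2\langle D,\mathcal AD\rangle$, which contribute $v_1$ and $v_2$.

Choose coordinates in which $\Sigma=\operatorname{diag}(\sigma_a)$. Then
$$P_3=4\sum_{i,j,a,b}L_{ia}\sigma_bD_{ja}D_{jb}D_{ib},\qquad 
P_4=\sum_{i,j,a,b}\sigma_a\sigma_bD_{ia}D_{ja}D_{jb}D_{ib}.$$
A matching forces $i=j$ unless it preserves the grouping of the factors by row. It forces $a=b$ unless it preserves their grouping by column.

For $P_3$, the numbers of matchings that preserve both groupings, columns only, rows only and neither are $1,1,1,3$. Apart from the factor $16$, the respective contractions are
$$\nu t_2\|L\|_F^2,\qquad t_2\|L\|_F^2,\qquad \nu\|L\Sigma\|_F^2,\qquad \|L\Sigma\|_F^2 .$$
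For $P_4$ the numbers are $4,4,4,12$, and the contractions are $\nu^2t_2^2$, $\nu t_2^2$, $\nu^2t_4$, $\nu t_4$. The totals are $v_3$ and $v_4$. ∎

The variable $Y$ is unchanged by rescaling the data. Until the end of the proof of Theorem 1 we take $\|\Sigma\|=1$, so that $t_1\ge t_2=r$. We also assume $\nu,r\ge8$, since otherwise (a)–(c) hold trivially. Write $B=B^\circ-bI$ with $\operatorname{tr}B^\circ=0$. Then $B^\circ$ is the traceless part of $MM^\top$, and $b=q-\gamma/\nu\ge0$ by Cauchy–Schwarz. Set
$$\delta_0=\frac1\nu+\frac1r,\qquad \delta=\delta_0+\frac{\|L\|^2+\|B^\circ\|}{\sqrt v}.$$

**Lemma 3 (The variance dominates the signal terms).** *We have $b+\nu+r\le C\delta_0\sqrt v$. In each of the cases (a), (b), (c) of Theorem 1, $\delta$ is at most the right side of the bound stated there.*

*Proof.* *Near-orthogonality.* Split $\mathcal A$ into the three maps
$$\mathcal A_1D=D(K-b\Sigma),\qquad \mathcal A_2D=B^\circ D\Sigma,\qquad \mathcal A_3D=LD^\top L .$$
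Their Frobenius norms are
$$\ell_1=\sqrt\nu\,\|K-b\Sigma\|_F,\qquad \ell_2=\sqrt r\,\|B^\circ\|_F,\qquad \ell_3=\|L\|_F^2 .$$
The first two maps are orthogonal because $\operatorname{tr}B^\circ=0$. Also
$$|\langle\mathcal A_1,\mathcal A_3\rangle|=|\operatorname{tr}(L^\top L(K-b\Sigma))|\le\frac{\ell_1\ell_3}{\sqrt\nu},\qquad
|\langle\mathcal A_2,\mathcal A_3\rangle|=|\operatorname{tr}(L^\top B^\circ L\Sigma)|\le\frac{\ell_2\ell_3}{\sqrt r}.$$
Since $\nu,r\ge8$, it follows that $\|\mathcal A\|_F^2\ge\frac12(\ell_1^2+\ell_2^2+\ell_3^2)$. Together with $v_4\ge4\nu^2r^2$, this gives
$$\max(\ell_1,\ell_2,\ell_3,\nu r)\le\sqrt v.\tag{2}$$

*The scalar terms.* By (2), $\nu+r=\delta_0\nu r\le\delta_0\sqrt v$. Next,
$$br=\operatorname{tr}(K\Sigma)-\operatorname{tr}((K-b\Sigma)\Sigma)\le\ell_3+(\nu+1)r+\ell_1\sqrt{r/\nu},$$
so $b\le4\delta_0\sqrt v$.

*Cases (a) and (b).* We have $\|B^\circ\|\le\ell_2/\sqrt r$ and $\|L\|^2\le\|K\|\le b+\ell_1/\sqrt\nu$, which proves (a). If $M=0$ then $\delta=\delta_0$, which proves (b).

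*Case (c).* Now $\Sigma\succeq I/\chi$. Put $m=\|M\|_F^2/\nu\le\chi\ell_3/\nu$. Since $MM^\top=mI+B^\circ$, we have $\|L\|^2\le m+\|B^\circ\|$ and $B^\circ\succeq-mI$.

Suppose $\|B^\circ\|>\max(m,2b)$. Then $\|B^\circ\|$ is an eigenvalue of $B^\circ$. A unit eigenvector $e$ satisfies $\|L^\top e\|^2\ge\|M^\top e\|^2/\chi\ge\|B^\circ\|/\chi$. Therefore
$$v_1\ge16\,\big\|\big((\|B^\circ\|-b)I+(\nu+1)\Sigma\big)L^\top e\big\|^2\ge4\|B^\circ\|^3/\chi .$$
So in every case $\|B^\circ\|\le\max\{m,2b,(\chi v)^{1/3}\}$. Divide by $\sqrt v$ and use (2), which gives $v^{-1/6}\le(\nu r)^{-1/3}$. ∎

The next lemma is the second-order Poincaré inequality of Chatterjee (2009) and Nourdin, Peccati and Reinert (2009), specialised to polynomials. We recall the argument because Appendix A needs the version for smooth test functions.

**Lemma 4 (Second-order Poincaré inequality).** *Let $V$ be a polynomial of degree at most four in a standard Gaussian vector $G$, with mean $\mu$ and variance $\omega^2>0$. Then, for every smooth compactly supported $\phi$,*
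$$d_K(V,\mu+\omega Z)\le C\,\frac{\|\nabla^2V\|_{L^4}}{\omega},\qquad
|\mathbb E\phi(V)-\mathbb E\phi(\mu+\omega Z)|\le C\|\phi''\|_\infty\,\omega\,\|\nabla^2V\|_{L^4}.$$

*Proof.* Take $\mu=0$. With $G'$ an independent copy of $G$, let
$$T=\int_0^1\big\langle\nabla V(G),\ \mathbb E_{G'}\nabla V(tG+\sqrt{1-t^2}\,G')\big\rangle\,dt .$$
The Gaussian covariance identity gives $\mathbb E[V\psi(V)]=\mathbb E[T\psi'(V)]$, and in particular $\mathbb ET=\omega^2$. The Poincaré and Hölder inequalities give
$$\|T-\omega^2\|_{L^2}\le\tfrac32\|\nabla V\|_{L^4}\|\nabla^2V\|_{L^4},$$
and hypercontractivity gives $\|\nabla V\|_{L^4}\le C\omega$. The first claim is now Stein's bound $d_K\le2\,\mathbb E|T-\omega^2|/\omega^2$. For the second, put $V_t=\sqrt t\,V+\sqrt{1-t}\,\omega Z$ with $Z$ independent of $G$, and integrate $\frac{d}{dt}\mathbb E\phi(V_t)=\frac12\mathbb E[(T-\omega^2)\phi''(V_t)]$. ∎

*Proof of Theorem 1(a)–(c).* By Lemma 3 it is enough to show $d_K(Y,Z)\le C\delta$. We may assume that $\delta$ is below a small absolute constant.

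*Step 1: curvature.* The second derivative of $F$ in the direction $D$ is
$$2\|X\Sigma^{1/2}D^\top+D\Sigma^{1/2}X^\top\|_F^2+4\langle W-qI,D\Sigma D^\top\rangle .$$
Hence $\|\nabla^2F\|\le8\|L+\Xi\Sigma\|^2+4\|B+W-\mathbb EW\|$.

For a fixed $P\succeq0$, Bernstein's inequality for weighted chi-square sums and a union bound over a $1/4$-net of the unit sphere of $\mathbb R^\nu$ give the standard estimate
$$\|\Xi P\Xi^\top-(\operatorname{tr}P)I\|_{L^4}\le C(\sqrt\nu\,\|P\|_F+\nu\|P\|).$$
Apply it with $P=\Sigma$, $\Sigma^2$ and $L^\top L$, noting that $L$ has rank at most $\nu$. We obtain
$$\|\Xi\Sigma\Xi^\top-t_1I\|_{L^4}+\|\Xi\Sigma\|_{L^8}^2\le C(\nu+r),\qquad \|\Xi L^\top\|_{L^4}\le C\sqrt\nu\,\|L\|\le C(\nu+\|L\|^2).$$
With (1) and Lemma 3,
$$\|\nabla^2F\|_{L^4}\le C(\|L\|^2+\|B^\circ\|+b+\nu+r)\le C\delta\sqrt v.\tag{3}$$

*Step 2: the denominator.* Write $\operatorname{tr}W=\gamma(1+\zeta)$. Then $\zeta$ is a centred quadratic in $\Xi$, with variance
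$$\varsigma^2=\frac{4\|L\|_F^2+2\nu r}{\gamma^2}\le\frac4\gamma\le\frac4{\nu r}\le\delta_0^2.\tag{4}$$
Since $q=\gamma/\nu+b$,
$$q\gamma\varsigma^2\le4\|L\|^2+2r+4b\le C\delta\sqrt v.\tag{5}$$
Moreover $\|\nabla^2\zeta\|=2/\gamma\le\min(\varsigma,\delta_0^2)$. From $\nabla^2(\zeta^2)=2\nabla\zeta\nabla\zeta^\top+2\zeta\nabla^2\zeta$ and hypercontractivity,
$$\|\zeta^2\|_{L^2}+\|\nabla^2(\zeta^2)\|_{L^4}\le C\varsigma^2.\tag{6}$$

*Step 3: clearing the denominator.* The identity $\operatorname{tr}W^2=q\gamma(1+2\zeta)+F$ gives
$$Y=\frac{F-q\gamma\zeta^2}{\sqrt v\,(1+\zeta)^2}.\tag{7}$$
So, almost surely, $Y\le x$ if and only if $V_x\le x$, where
$$V_x=\frac{F-q\gamma\zeta^2}{\sqrt v}-x(2\zeta+\zeta^2).$$
This is a polynomial of degree at most four. Let $\mu_x$ and $\omega_x$ be its mean and standard deviation. For $|x|\le\delta^{-1/2}$, Lemma 2 and (3)–(6) give
$$|\mu_x|+|\omega_x-1|\le C(1+|x|)\delta,\qquad \|\nabla^2V_x\|_{L^4}\le C\delta .$$
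In particular $\omega_x\ge1/2$. Lemma 4 yields $|\mathbb P(Y\le x)-\Phi(x')|\le C\delta$, where $x'=(x-\mu_x)/\omega_x$.

*Step 4: uniformity in $x$.* In the same range, $|x'-x|\le C(1+|x|)^2\delta\le(1+|x|)/2$. Therefore
$$|\Phi(x')-\Phi(x)|\le C\delta\,(1+|x|)^2\sup_{|t|\ge(|x|-1)/2}\Phi'(t)\le C\delta .$$
For $|x|>\delta^{-1/2}$, use monotonicity of distribution functions and $\Phi(-\delta^{-1/2})\le\delta$. ∎

**Corollary 5 (Gaussian data).** [FINITE SAMPLE.] *Let the $z_i$ be i.i.d. Gaussian with covariance $\Sigma$, scaled so that $\operatorname{tr}\Sigma=p$. Put $m_k=t_k/p$, $U_{\rm pop}=m_2-1$, $\kappa=m_4-2m_2m_3+m_2^3$ and*
$$\tau_0^2=\Big(1+\frac1\nu\Big)m_2^2+\frac{2(\nu+1)^2\kappa+(\nu+3)m_4}{\nu p}.$$
*Then*
$$d_K\Big(\tfrac\nu2\big(U-U_{\rm pop}-\tfrac p\nu\big)-\tfrac12(1+U_{\rm pop}),\ \tau_0Z\Big)\le C\Big(\frac1\nu+\frac{\|\Sigma\|^2}{\operatorname{tr}\Sigma^2}\Big).$$

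*Proof.* Here $M=0$, $\gamma=n$, $q=p+(\nu+1)m_2$ and $\mathcal AD=(\nu+1)D(\Sigma^2-m_2\Sigma)$. So $v=v_2+v_4=4n^2\tau_0^2$, and Theorem 1(b) applies. ∎

Under the hypotheses of GG, $\|\Sigma\|$ is bounded, the $m_k$ converge and $p/\nu\to y\in(0,\infty)$. The error is then $O(1/p)$ and $\tau_0^2\to m_2^2+2\kappa/y$, which is their theorem.

## 4 Power beyond Gaussian Signals

From now on $\Sigma=\sigma^2I_p$, and the signals are random. Put
$$J=\frac\nu2\Big(U-\frac{p+1}\nu\Big).$$
Fix $\alpha\in(0,1)$. The test rejects when $J$ exceeds its exact upper $\alpha$-quantile $j_\alpha$ under $M=0$. By Corollary 5, $j_\alpha\to z_\alpha$ as $\nu,p\to\infty$. Let $\beta$ be the power of the test.

Write $a_k=\operatorname{tr}((MM^\top)^k)$. The three relevant functionals of the signal are
$$w=\frac{a_1}{a_1+n\sigma^2},\qquad J_s=\frac12\Big(\frac{na_2}{a_1^2}-d\Big),\qquad 
\lambda=\frac{n}{a_1^3}\Big\|\Big(MM^\top-\frac{da_1}{n}I\Big)M\Big\|_F^2 ,$$
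all set to zero if $M=0$. Here $w$ is the signal's share of the energy, and $J_s$ is the value that $J$ would take on the noiseless signals. With $\bar w=1-w$, define $h=w^2J_s$ and
$$\tau^2=4w^3\bar w\lambda+6w^2\bar w^2\Big(1+\frac dn\Big)+(4w\bar w^3+\bar w^4)\Big(1+\frac{d+2}n\Big)+\frac{4(d+3)\bar w^2h-8\bar w(2+\bar w)h^2}{n}.\tag{8}$$

**Corollary 6 (Power against every signal law).** [FINITE SAMPLE.] *We have $\tau\ge\bar w^2$ and $J=h+\tau Y$. Consequently, for every joint law of $(s_1,\dots,s_N)$,*
$$\Big|\beta-\mathbb E\,\Phi\Big(\frac{h-j_\alpha}{\tau}\Big)\Big|\le C\big(\nu^{-1}+p^{-1}+(\nu p)^{-1/3}\big).$$

*Proof.* Take $\sigma=1$. Put $x=a_1/n$ and $\varrho=1+x=1/\bar w$. Then $\gamma=n\varrho$ and $a_2=ndx^2+2n\varrho^2h$. Hence
$$c:=q-d=(a_2+da_1)/\gamma=dx+2\varrho h .$$
It follows that the centre $pq/\gamma-1$ of $U$ equals $(p+1+2h)/\nu$.

Since $\mathcal AD=DM^\top M+MM^\top D+MD^\top M-cD$, we find
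$$\begin{aligned}
v_1&=16\|(MM^\top-cI)M\|_F^2=16\big[n^2x^3\lambda-8n\varrho^3h^2+4n\varrho^2xh^2\big],\\
v_2&=8\big[(d+3)a_2+3a_1^2-2cda_1+c^2n\big]=8\big[3n(n+d)x^2+2(d+3)n\varrho^2h+4n\varrho^2h^2\big],\\
v_3+v_4&=4n(n+d+2)(1+4x).
\end{aligned}\tag{9}$$
These sum to $v=4n^2\varrho^4\tau^2$, so $J=h+\tau Y$. The bound $v\ge4n^2$ gives $\tau\ge\bar w^2$. Finally apply Theorem 1(c) given $M$ and average. The bound does not depend on $M$, so no integrability is needed. ∎

The shift $h$ can be negative. If $M$ has $k=\min(\nu,p)$ equal nonzero singular values, then
$$J_s=-(k+1)/2,\qquad \lambda=(k+1)^2/n\le4.\tag{10}$$
In that case $\tau$ is bounded, and the power tends to zero whenever $w^2k\to\infty$.

**Independent signals.** Now let the $s_i$ be i.i.d. with finite fourth moments and covariance $\sigma^2A\ne0$. Centring removes their mean, so we take it to be zero. Following GG, put $\rho=1+\operatorname{tr}A/p$ and $\mathrm{PR}=(\operatorname{tr}A)^2/\operatorname{tr}A^2$. Normalise $y_i=s_i/(\sigma\sqrt{\rho-1})$, and let $\eta_i=\|y_i\|^2-p$. The energy $\|s_i\|^2$ has squared coefficient of variation $\mathrm{CV}^2=\mathbb E\eta_1^2/p^2$. Define
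$$\Theta=\nu\Big(\frac p{\mathrm{PR}}-1\Big)+p\,\mathrm{CV}^2,\qquad 
h_{\rm pop}=\frac12\Big(\frac{\rho-1}\rho\Big)^2\Theta,\qquad 
\mathcal K=\frac{\sqrt{\mathbb E(y_1^\top y_2)^4}}p .$$

**Theorem 7 (Closed-form power).** [ASYMPTOTIC as $\nu,p\to\infty$ at any relative rate; the signal law may vary with $(\nu,p)$.]

*(a) Suppose that $\mathcal K=o(\Theta)$, and that*
$$\mathbb E\big[\eta_1^2\,\mathbf 1\{\eta_1^2>\epsilon n\Theta\}\big]=o(p\Theta)\quad\text{for every }\epsilon>0.\tag{11}$$
*Then $\beta-\Phi(h_{\rm pop}-z_\alpha)\to0$.*

*(b) If $\Theta$, $\mathcal K$ and $\rho$ are bounded, then $0<\liminf\beta\le\limsup\beta<1$.*

*(c) Part (a) is false with $\mathcal K=O(\Theta)$ in place of $\mathcal K=o(\Theta)$. There are also laws satisfying (11), with $\mathcal K/\Theta\to\infty$ arbitrarily slowly, for which $h_{\rm pop}\to\infty$ and $\beta\to0$.*

*Proof.* (a) Put $w_0=(\rho-1)/\rho$. Since $\mathcal K\ge p/\mathrm{PR}\ge1$, we have $\Theta\to\infty$. Lemma 8 in Appendix B shows that
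$$w=w_0(1+o_P(1)),\qquad 2J_s=\Theta(1+o_P(1)),\qquad \lambda=o_P(\Theta^{3/2}).$$
Thus $h=h_{\rm pop}(1+o_P(1))$ and $w^3\lambda=o_P(h_{\rm pop}^{3/2})$.

Pass to a subsequence on which $h_{\rm pop}$ converges in $[0,\infty]$. If the limit is finite, then $w_0\to0$, and (8) gives $\tau\to1$ in probability. If it is infinite, (8) gives $\tau=o_P(h_{\rm pop})$. In both cases Corollary 6 and bounded convergence give the claim.

(b) By Lemma 8, $h=O_P(1)$ and $1/\bar w=O_P(1)$. Since $\tau\ge\bar w^2$, the variable $(h-j_\alpha)/\tau$ is tight. Apply Corollary 6.

(c) Take $p$ even, $\rho=2$, and $y_i$ uniform on $\{\pm\sqrt p\,e_j:j\le p/2\}$. Then $\eta_i=0$, $\Theta=\nu$, $\mathcal K=\sqrt{2p}$ and $h_{\rm pop}=\nu/8$. With probability at least $1-N\nu/p$, the $N$ signals lie on distinct axes. On that event $MM^\top=\sigma^2pI_\nu$ and $w=1/2$, so by (10) the conditional power tends to zero.

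For $p=2N\nu$ we get $\mathcal K=O(\Theta)$ and $\limsup\beta\le1/2$. For $p/\nu^2\to\infty$ we get $\beta\to0$. ∎

**Reading the formula.** Let $U_{\rm pop}$ be John's functional of the covariance $\sigma^2(I+A)$. GG show that $U_{\rm pop}=w_0^2(p/\mathrm{PR}-1)$, so
$$h_{\rm pop}=\frac\nu2\,U_{\rm pop}+\frac p2\Big(\frac{\rho-1}{\rho}\Big)^2\mathrm{CV}^2 .$$
The first term is the Gaussian shift. The second remains when the covariance is isotropic, which is the situation in which GG observed rejections outside their theory. If $\mathrm{CV}$ is of order one, that term gives nontrivial power once $\rho-1$ is of order $p^{-1/2}$.

The example in (c) goes the other way. It has a bounded spectrum and $U_{\rm pop}=1/4$, so a Gaussian signal with the same covariance is detected with probability tending to one.

**A criterion for consistency.** Suppose that $\rho$ and the kurtosis of $s_1^\top s_2$ are bounded, and that $\eta_1^2/\mathbb E\eta_1^2$ is uniformly integrable (with $0/0=0$). Then $\mathcal K=O(1+\Theta/\nu)$, and (11) holds whenever $\Theta\to\infty$. Every subsequence therefore has a further subsequence covered by (a) or (b). Hence $\beta\to1$ if and only if $h_{\rm pop}\to\infty$.

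## 5 Related Work

**Gaussian and independent-component data.** The statistic is due to John (1971), and Ledoit and Wolf (2002) found its high-dimensional null law. Non-null limits for it or close variants appear in Srivastava (2005), Chen, Zhang and Zhong (2010), Wang and Yao (2013) and Z. Li and Yao (2016). Liu, Hu, Bai and Song (2023) allow diverging spikes. Cai and Ma (2013) prove a Berry–Esseen bound for a related identity test. Han, Jiang and Shen (2023) give a power formula for John's test that is uniform over Gaussian alternatives, and they use the second-order Poincaré inequality for the null law. All these papers assume Gaussian data or a linear model whose coordinates are independent or have factorising moments.

**Signal plus noise.** The closest precedent for Theorem 1 is Banna, Najim and Yao (2020), which follows Hachem, Kharouf, Najim and Silverstein (2012). They prove Gaussian fluctuations of linear spectral statistics for a deterministic signal plus i.i.d. noise. They allow general smooth test functions and non-Gaussian noise, which we do not. Their result is a limit theorem at proportional dimension and requires $\|M\|=O(\sqrt\nu)$. That bound fails, for example, for a signal of fixed rank that carries a fixed share of the energy.

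**Mixtures and dependent coordinates.** W. Li and Yao (2018) analyse scale mixtures by conditioning on the scales, and show that John's test detects them. The sum of anisotropy and energy dispersion in $\Theta$ already appears in their almost-sure limit of $U$. Hu, Li, Liu and Zhou (2019) treat elliptical laws. Yin and Zhou (2026) give a general central limit theorem for dependent coordinates, in which the variance of the energy shifts John's statistic. They assume i.i.d. observations, proportional dimension, a bounded spectrum, spectral confinement and moment conditions on quadratic forms.

**What is new here.** Theorem 1 places no condition on the signal or the aspect ratio, and it identifies the worst-case rate under white noise. Theorem 7 gives the full power curve without a structural model for the signal, and shows where its fourth-moment condition stops being sufficient. We know of no earlier result of either kind.

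## 6 Discussion and Limitations

The noise must be Gaussian and independent of the signals. This is also the assumption under which the test has an exact null.

Normality in Theorem 1 is conditional on the signals. The unconditional law is close to a mixture of normal laws, which need not be normal. Theorem 7 evaluates the resulting power for i.i.d. signals with $\Theta\to\infty$. For dependent signals, or for bounded $\Theta$, evaluating Corollary 6 requires the law of $(w,J_s,\lambda)$.

We prove optimality of the rate only for white noise. The absolute constants are not computed, and we report no experiments.

## References

- Banna, M., Najim, J. and Yao, J. (2020). A CLT for linear spectral statistics of large random information-plus-noise matrices. *Stochastic Process. Appl.* 130.
- Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.
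- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* 105.
- Grozavescu, R. D. and Girolami, M. (2026). When noise estimation hides basis misspecification in repeated Bayesian inverse problems. arXiv preprint.
- Hachem, W., Kharouf, M., Najim, J. and Silverstein, J. W. (2012). A CLT for information-theoretic statistics of non-centered Gram random matrices. *Random Matrices Theory Appl.* 1.
- Han, Q., Jiang, T. and Shen, Y. (2023). Contiguity under high-dimensional Gaussianity with applications to covariance testing. *Ann. Appl. Probab.* 33.
- Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. *Ann. Statist.* 47.
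- John, S. (1971). Some optimal multivariate tests. *Biometrika* 58.
- Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* 30.
- Li, W. and Yao, J. (2018). On structure testing for component covariance matrices of a high-dimensional mixture. *J. R. Stat. Soc. B* 80.
- Li, Z. and Yao, J. (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. *Electron. J. Stat.* 10.
- Liu, Z., Hu, J., Bai, Z. and Song, H. (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. *Ann. Statist.* 51.
- Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257.
- Srivastava, M. S. (2005). Some tests concerning the covariance matrix in high dimensional data. *J. Japan Statist. Soc.* 35.
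- Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. *Electron. J. Stat.* 7.
- Yin, Y. and Zhou, W. (2026). The geometry of spectral fluctuations: on near-optimal conditions for universal Gaussian CLTs, with statistical applications. arXiv:2605.11372.

## Appendix A: Optimality of the Rate

This appendix proves Theorem 1(d). Take $\Sigma=I_p$ and write $d_*(V)=\inf_{\mu,\omega}d_K(V,\mu+\omega Z)$. This quantity is invariant under increasing affine maps and is 1-Lipschitz for $d_K$.

*Step 1: a test function for skewness.* Fix a smooth compactly supported $\phi$ with
$$\mathbb E\phi'(Z)=\mathbb E\phi''(Z)=0,\qquad \mathbb E\phi'''(Z)=1 .$$
It exists because the Hermite polynomials are linearly independent. For random variables $V_k$ and numbers $\epsilon_k\to0$, we claim that
$$d_K(V_k,Z)=O(\epsilon_k)\ \text{ and }\ d_*(V_k)=o(\epsilon_k)\quad\Longrightarrow\quad \mathbb E\phi(V_k)-\mathbb E\phi(Z)=o(\epsilon_k).\tag{12}$$

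Choose $\mu_k+\omega_kZ$ within $o(\epsilon_k)$ of $V_k$ in $d_K$. Comparing its distribution function with $\Phi$ at $0$ and $1$ gives $|\mu_k|+|\omega_k-1|=O(\epsilon_k)$. By Taylor's theorem and the choice of $\phi$,
$$\mathbb E\phi(\mu_k+\omega_kZ)=\mathbb E\phi(Z)+O(\epsilon_k^2).$$
The expectations of $\phi$ under two laws differ by at most $\int|\phi'|$ times their Kolmogorov distance. This proves (12).

*Step 2: the terms $1/\nu$ and $1/p$.* Let $k=\min(\nu,p)$. The ratio $\operatorname{tr}(W^2)/(\operatorname{tr}W)^2$ is unchanged when $X$ is transposed, so we may suppose $k=\nu$. Take $M=t[I_k,0]$, and let $\Xi_1$ consist of the first $k$ columns of $\Xi$. As $t\to\infty$, we have $W=t^2I+t(\Xi_1+\Xi_1^\top)+O(1)$. Hence
$$\frac{k^2t^2}4\Big(\frac{\operatorname{tr}W^2}{(\operatorname{tr}W)^2}-\frac1k\Big)\Rightarrow\chi^2_f,\qquad f=\frac{k(k+1)}2-1 .$$
The limit law is continuous, so $\sup_Md_*(U)\ge d_*(\chi_f^2)$.

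This last quantity is positive for each $f$. For the standardised chi-square variable $V_f$, the one-term Edgeworth expansion gives $d_K(V_f,Z)=O(f^{-1/2})$ and
$$\mathbb E\phi(V_f)-\mathbb E\phi(Z)=\tfrac16\sqrt{8/f}+o(f^{-1/2}).$$
By (12), $\inf_f\sqrt f\,d_*(\chi_f^2)>0$. Thus $\sup_Md_*(U)$ is at least an absolute multiple of $1/\nu+1/p$.

*Step 3: the critical spike.* Suppose that (d) fails. Then along some sequence of pairs $(\nu,p)$, the supremum is of smaller order than the claimed rate. By Step 2, along this sequence
$$1/\nu+1/p=o(n^{-1/3}),\qquad \sup_Md_*(U)=o(n^{-1/3}).\tag{13}$$

Fix a large constant $\Lambda$ and put $t=(\Lambda n)^{1/3}$. Let $M$ have the single nonzero entry $M_{11}=t$. By (13), $t\to\infty$ and $d=o(t^2)$. Also $q-d=(t^4+dt^2)/(n+t^2)=O(t)$. Formula (9) then gives
$$v\sim16t^6+4n^2 .$$
So $\delta\le1/t$ eventually. By (3) and the proof of Theorem 1,
$$\|\nabla^2F\|_{L^4}\le C\sqrt v/t,\qquad d_K(Y,Z)\le C/t,\tag{14}$$
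with $C$ independent of $\Lambda$. From (4) and (7), splitting on the event $|\zeta|\le1/2$,
$$\mathbb E\min\big(1,|Y-F/\sqrt v|\big)\le C(\delta_0+q/\sqrt v)=o(1/t).\tag{15}$$

*Step 4: isolating the skewed coordinate.* Write $g=\Xi_{11}$ and
$$X=\begin{pmatrix}t+g&\mathbf a^\top\\ \mathbf b&X'\end{pmatrix}.$$
Then
$$\partial_gF=4(t+g)^3+4(t+g)(\|\mathbf a\|^2+\|\mathbf b\|^2-q)+4\,\mathbf b^\top X'\mathbf a .$$
The variable $\|\mathbf a\|^2+\|\mathbf b\|^2-q$ is independent of $g$, with mean $O(t)$ and variance at most $2d$. The variable $\mathbf b^\top X'\mathbf a$ has second moment at most $n$. Therefore
$$\partial_gF=\mathbb E\partial_gF+12t^2g+o_{L^2}(t^2),\qquad \mathbb E\partial_gF\sim4t^3 .$$

Let $V=\mathbb E[F\mid\mathbf a,\mathbf b,X']/\sqrt v$. The Poincaré inequality in $g$ gives
$$F/\sqrt v=V+\theta_1g+\theta_2(g^2-1)+o_{L^2}(1/t),\qquad \theta_1=\frac{\mathbb E\partial_gF}{\sqrt v},\quad\theta_2=\frac{6t^2}{\sqrt v}.$$
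Here $V$ is centred and independent of $g$. Put $\omega^2=\operatorname{Var}V$ and $\theta=2\Lambda/\sqrt{1+4\Lambda^2}$. Then
$$\omega^2+\theta_1^2=1+o(1/t),\qquad \theta_1\to\theta,\qquad t\theta_2\to\tfrac32\theta .$$
Taylor's theorem, (15) and Gaussian integration by parts now give
$$\mathbb E\phi(Y)=\mathbb E\phi(V+\theta_1g)+\theta_2\theta_1^2\,\mathbb E\phi'''(V+\theta_1g)+o(1/t).$$

By (14) and Jensen's inequality, $\|\nabla^2V\|_{L^4}\le C/t$. Lemma 4, applied given $g$, replaces $V$ by an independent $\omega Z$ in both expectations. The cost is at most $C_\phi\,\omega/t$, where $C_\phi$ depends only on $\phi$. Consequently
$$\liminf\ t\,\big(\mathbb E\phi(Y)-\mathbb E\phi(Z)\big)\ge\tfrac32\theta^3-C_\phi\sqrt{1-\theta^2}.$$
The right side is positive for large $\Lambda$. But (12), (13) and (14) force the left side to be zero. This contradiction proves (d). ∎

## Appendix B: The Signal Functionals under Independent Sampling

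This appendix supplies the estimates used in Theorem 7.

**Lemma 8.** *Under the hypotheses of Theorem 7(a) or (b), $\|M\|_F^2/(n\sigma^2(\rho-1))\to1$ in probability. Under (a), $2J_s=\Theta(1+o_P(1))$ and $\lambda=o_P(\Theta^{3/2})$. Under (b), $J_s=O_P(1)$.*

*Proof.* Both $J_s$ and $\lambda$ are scale-free. We may therefore take $M=Q\mathsf Y$, where $\mathsf Y$ has rows $y_i^\top$; the first claim becomes $a_1/n\to1$. Put
$$\Delta=\mathbb Ey_1y_1^\top-I,\qquad u=\|\Delta\|_F^2/p=p/\mathrm{PR}-1\le p-1,$$
so that $\operatorname{tr}\Delta=0$ and $\Theta=\nu u+p\,\mathrm{CV}^2$. Also put
$$R=\mathsf Y\mathsf Y^\top-pI_N,\qquad e=\mathbf 1/\sqrt N,\qquad \Pi=I-ee^\top=Q^\top Q,\qquad \xi=a_1-n=\operatorname{tr}(\Pi R).$$

*Step 1: total energy.* Let $S_0=\sum_{i\ne j}y_i^\top y_j$. Then $N\xi=\nu\sum_i\eta_i-S_0$. Since the $y_i$ are independent and centred,
$$\mathbb E\Big(\sum_i\eta_i\Big)^2=Np^2\mathrm{CV}^2,\qquad \mathbb ES_0^2=2Nn(1+u),\qquad \mathbb E\|Re\|^2=n+p\Theta.\tag{16}$$
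Hence
$$\mathbb E\xi^2\le C\big(\nu p^2\mathrm{CV}^2+p(1+u)\big)\le Cn(1+\Theta).\tag{17}$$
Under (b) this gives $\xi=o_P(n)$.

Under (a), use $\mathbb E|\eta_1|\le2p$ and (11) to get $p^2\mathrm{CV}^2\le2p\sqrt{\epsilon n\Theta}+o(p\Theta)$. Since $\Theta\le p(\nu+\mathrm{CV}^2)$,
$$\mathrm{CV}^2\le(2\sqrt\epsilon+o(1))(\nu+\mathrm{CV}^2)\quad\text{for every }\epsilon>0 .$$
So $\mathrm{CV}^2=o(\nu)$, and the first bound in (17) again gives $\xi=o_P(n)$.

*Step 2: the functional $J_s$.* We have $2J_s=n(a_2-da_1^2/n)/a_1^2$, and
$$a_2-da_1^2/n=\|\Pi R\Pi\|_F^2-Nn-2N\xi-d\xi^2/n .$$
Also $\|\Pi R\Pi\|_F^2=\|R\|_F^2-2\|Re\|^2+(e^\top Re)^2$. Define the kernel
$$\psi(y,y')=\langle yy^\top-I,\ y'y'^\top-I\rangle=(y^\top y')^2-\|y\|^2-\|y'\|^2+p .$$
Then
$$a_2-da_1^2/n=\sum_i\eta_i^2+\sum_{i\ne j}\psi(y_i,y_j)+\mathcal E,\tag{18}$$
where, by (16) and (17),
$$|\mathcal E|\le2\|Re\|^2+2|S_0|+d\xi^2/n=O_P(n)+o_P(n(1+\Theta)).$$

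The kernel has mean $pu$, and $\mathbb E[\psi(y_1,y_2)\mid y_1]=y_1^\top\Delta y_1$. Since $\|\mathbb Ey_1^{\otimes4}\|_F^2=\mathbb E(y_1^\top y_2)^4=p^2\mathcal K^2$, Cauchy–Schwarz gives
$$\mathbb E(y_1^\top\Delta y_1)^2=\langle\mathbb Ey_1^{\otimes4},\Delta\otimes\Delta\rangle\le p^2\mathcal Ku .$$
The degenerate part of $\psi$ is the same as that of $(y^\top y')^2$, so its variance is at most $p^2\mathcal K^2$. By the Hoeffding decomposition,
$$\operatorname{Var}\sum_{i\ne j}\psi(y_i,y_j)\le4N\nu^2p^2\mathcal Ku+2N\nu p^2\mathcal K^2\le8n^2(\mathcal K\Theta+\mathcal K^2).$$

Under (b), every term of (18) is now $O_P(n)$, so $J_s=O_P(1)$.

Under (a), the double sum is $Nnu+o_P(n\Theta)$. For the single sum, split each $\eta_i^2$ at the level $\epsilon n\Theta$. The lower parts have total variance at most $2\epsilon n^2\Theta^2$. The upper parts have total mean $o(n\Theta)$, by (11). Since $\epsilon$ is arbitrary,
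$$\sum_i\eta_i^2=Np^2\mathrm{CV}^2+o_P(n\Theta).$$
So (18) equals $Np\Theta+o_P(n\Theta)$, and Step 1 gives $2J_s/\Theta\to1$ in probability.

*Step 3: the functional $\lambda$.* Assume (a), so that $\Theta\to\infty$. We have $\lambda=n\|\mathsf D\|_F^2/a_1^3$, where
$$\mathsf D=\Pi(R-\nu I)\mathsf Y-\Pi Re\,e^\top\mathsf Y-(1+d\xi/n)\Pi\mathsf Y .$$
It suffices to show that each of the three terms has squared Frobenius norm $o_P(n^2\Theta^{3/2})$.

For the second term the squared norm is $O_P(p(n+p\Theta))$, by (16) and $\mathbb E\|\mathsf Y^\top e\|^2=p$. For the third it is $O_P(n+d^2\Theta)$, by (17).

For the first term, row $i$ of $(R-\nu I)\mathsf Y$ is the transpose of
$$\eta_iy_i+\sum_{j\ne i}(y_jy_j^\top-I-\Delta)y_i+\nu\Delta y_i .$$
We bound the three pieces separately:
$$\sum_i\eta_i^2\|y_i\|^2\le p\sum_i\eta_i^2+\Big(\sum_i\eta_i^2\Big)^{3/2}=O_P\big(pn\Theta+(n\Theta)^{3/2}\big),$$
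$$\mathbb E\sum_i\Big\|\sum_{j\ne i}(y_jy_j^\top-I-\Delta)y_i\Big\|^2\le N\nu\,\mathbb E\big[(y_1^\top y_2)^2\|y_2\|^2\big]\le2n^2\mathcal K\sqrt{1+\mathrm{CV}^2},$$
$$\mathbb E\sum_i\|\nu\Delta y_i\|^2=N\nu^2\operatorname{tr}(\Delta^2+\Delta^3)\le2\nu n\Theta+2(n\Theta)^{3/2}.$$
The middle line uses that the summands are independent and centred given $y_i$, followed by Cauchy–Schwarz.

All five bounds are of smaller order than $n^2\Theta^{3/2}$, because $\nu,p,\Theta\to\infty$, $\mathrm{CV}^2\le\Theta$ and $\mathcal K=o(\Theta)$. ∎
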